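# Robust Metric Repair via Triangle Voting and Simultaneous Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a table of pairwise dissimilarities on $n$ objects, the metric repair problem, also known as metric violation distance, asks for a metric that differs from the table in as few entries as possible. To our knowledge, the best previous approximation ratio is $O(\log n)$. We give a deterministic polynomial-time algorithm with ratio $O(\log\log n)$. It alternates between letting triangles vote on suspicious entries and pivoting on many objects at once. The pivots are chosen to contradict each other on many entries, and such entries never take part in a violation again. The analysis shows that $O(\nu\log\log\nu)$ changes always suffice, where $\nu$ is the largest number of violated triangles that share no entry. We also establish stability to bounded noise and extend the guarantee to asymmetric dissimilarities.

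## 1 Introduction

Methods for clustering, nearest-neighbor search and embedding often see their data only through pairwise dissimilarities, and their guarantees usually need the triangle inequality. Dissimilarities that come from sensors, annotators or learned models can violate it, and a few grossly wrong entries can distort many shortest paths. One would like to restore the inequality while keeping almost all entries intact. This paper studies how well that can be done in polynomial time, with no assumption on the underlying metric or on the errors.

Section 1.1 defines the problem and Section 1.2 gives examples. Section 1.3 states the open question that we address. Sections 1.4 and 1.5 describe our method and results, and Section 1.6 outlines the remaining sections.

### 1.1 Problem Formulation

Let $E$ be the set of unordered pairs of distinct elements of $[n]$, where $n\ge3$. A *table* is a vector $d\in[0,\infty)^E$, with the convention $d_{ii}=0$. A triangle is *broken* under $d$ if one of its three values exceeds the sum of the other two. We call a table with no broken triangle a *metric*. This allows zero distances, and Section 4.4 explains how to exclude them.

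The input is an arbitrary table $x$. Writing $\|\cdot\|_0$ for the number of nonzero entries, let
$$
\mathrm{OPT}(x)=\min\{\|d-x\|_0:\ d\text{ is a metric}\}.
$$
An algorithm has ratio $\alpha$ if it always returns a metric $d$ with $\|d-x\|_0\le\alpha\,\mathrm{OPT}(x)$.

A *packing* is a family of triangles that are broken under $x$ and of which no two share a pair. Let $\nu(x)$ be the largest size of a packing. Every repair changes a pair in each broken triangle, so
$$
\nu(x)\le \mathrm{OPT}(x). \tag{1}
$$

### 1.2 Examples of Metric Repair

**Learning a metric under adversarial corruption.** Suppose that an adversary overwrites $k$ entries of an unknown metric $d^*$. An algorithm with ratio $\alpha$ returns a metric that equals $d^*$ outside at most $(\alpha+1)k$ pairs, however large the errors are.

**Correlation clustering.** Suppose that $x\in\{0,1\}^E$, where $0$ means similar and $1$ means dissimilar. The zero distances of a metric define a partition. It follows that $\mathrm{OPT}(x)$ is the minimum number of disagreements of a clustering.

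### 1.3 On the Complexity of the Problem and the Logarithmic Barrier

The problem was introduced by Gilbert and Jain [9] and by Fan, Raichel and Van Buskirk [8]. The latter showed that it is at least as hard to approximate as vertex cover, and obtained the ratio $O(\mathrm{OPT}^{1/3})$. Cohen-Addad, Fan, Lee and de Mesmay [6] improved the ratio to $O(\log n)$ with a randomized pivoting algorithm, for which this bound is tight.

Constant ratios are known when the output must be an ultrametric or a tree metric [5, 6, 10]. For general metrics it has remained open, as far as we know, whether the logarithmic factor is necessary. We show that it is not. We do not decide whether a constant ratio is possible.

### 1.4 Short Description of Our Method

Each third object $k$ proposes an interval for the distance between $i$ and $j$, namely the values that do not break the triangle $ijk$. Pivoting on $k$ moves every distance into the interval that $k$ proposes. When pivots are applied one after another, the range left for a pair may shrink a logarithmic number of times, and correct entries may be damaged each time.

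We apply many pivots simultaneously. Two of them may then propose disjoint intervals for the same pair. We resolve the conflict in favor of the lower bound, and show that such a pair is never again in a broken triangle. A voting step ensures that every suspicious pair in many broken triangles has two large groups of conflicting proposals, so a random set of pivots is likely to contain a conflict.

It remains to choose the sampling rate. Roughly speaking, either an inexpensive rate removes a constant fraction of the broken triangles, or the conflicts are concentrated on $O(\log\log n)$ scales and we can target one of them.

### 1.5 Contribution of This Work

**A doubly logarithmic ratio.** We give a deterministic algorithm with ratio $O(\log\log n)$. The ratio is in fact doubly logarithmic in $\mathrm{OPT}(x)$ (Theorem 1).

**Triangles nearly determine the distance to a metric.** Changing one pair in each broken triangle need not suffice for a repair, since longer cycles also constrain the table. We show that (1) is nevertheless tight up to a doubly logarithmic factor (Corollary 1).

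**Noise and asymmetry.** The guarantee extends to bounded noise on the uncorrupted entries (Theorem 2) and to asymmetric tables (Theorem 3).

### 1.6 Organization of the Paper

Section 2 discusses earlier work. Section 3 develops the three operations that we use, and Section 4 assembles them into an algorithm. Section 5 proves the guarantees, and Section 6 lists open questions. The appendix treats asymmetric tables.

## 2 Related Works

We first review other formulations of the problem and then the techniques on which we build.

### 2.1 Fitting Metrics to Data

Brickell et al. [4] minimize the $\ell_p$ distance to a metric for $p\ge1$. This is a convex problem, but it does not control the number of changed entries. When only some pairs are given, the $\ell_0$ problem is at least as hard as multicut and length-bounded cut [7]. Our results use the completeness of the table.

Another line of work corrupts randomly located entries and solves a downstream task, such as clustering or finding a spanning tree [2, 3]. We allow adversarial locations and output a whole metric.

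### 2.2 Pivoting Methods

Ailon, Charikar and Newman [1] introduced random pivoting for clustering and ranking, together with lower bounds from packings of inconsistent triangles. Van Zuylen and Williamson [13] gave deterministic versions. Removing short violated cycles as a first step appears in [8].

The closest work to ours is [6]. The metric pivot, and the fact that a single pivot breaks no new triangle, are due to that paper. Propositions 1 and 2 below extend them to pivots that contradict each other.

### 2.3 Voting Methods Based on Cycle Consistency

Letting the triangles through an edge vote on that edge is used in robust group synchronization, for example in the mode estimator of Lerman and Shi [11]. There each triangle proposes a single value. Here it proposes an interval, and we select a point that lies in the most intervals, as in Marzullo's rule for clock synchronization [12].

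## 3 Conflicting Bounds Settle a Pair

For a table $d$, a pair $e=ij$ and $k\in[n]$, define
$$
l_k(e)=|d_{ik}-d_{jk}|,\qquad u_k(e)=d_{ik}+d_{jk},\qquad I_k(e)=[l_k(e),u_k(e)].
$$
If $k\notin e$, the triangle $ijk$ is broken exactly when $d_e\notin I_k(e)$. If $k\in e$, then $I_k(e)=\{d_e\}$.

### 3.1 Brackets and Clipping

We record lower and upper bounds on the distances, and we allow them to cross.

**Definition 1 (Bracket).** A *bracket* consists of a metric $L$ and a vector $U\in[0,\infty]^E$ such that
$$
U_{ik}\le U_{ij}+L_{jk}\quad\text{for all distinct }i,j,k. \tag{2}
$$
A pair $e$ is *settled* if $U_e\le L_e$. A value is *admissible* for $e$ if it lies in $[L_e,\max\{L_e,U_e\}]$, and a table is admissible if all its values are. The *clipping* of a table $d$ is
$$
\operatorname{clip}(d)_e=\max\{L_e,\min\{d_e,U_e\}\}.
$$

Clipping always produces an admissible table, and it leaves admissible tables unchanged.

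**Proposition 1.** *Fix a bracket and a table $d$. Every triangle that is broken under $\operatorname{clip}(d)$ is broken under $d$ and contains no settled pair. In particular, under an admissible table no settled pair lies in a broken triangle.*

*Proof.* Let $d'=\operatorname{clip}(d)$ and suppose that $d'_{ik}>d'_{ij}+d'_{jk}$. Since $d'\ge L$ and $L$ is a metric, we have $d'_{ik}>L_{ik}$. Therefore
$$
L_{ik}<d'_{ik}=\min\{d_{ik},U_{ik}\}. \tag{3}
$$
If $U_{ij}\le d'_{ij}$, then (2) and (3) give
$$
d'_{ik}\le U_{ik}\le U_{ij}+L_{jk}\le d'_{ij}+d'_{jk},
$$
which is a contradiction. Hence $L_{ij}\le d'_{ij}<U_{ij}$. This forces $\min\{d_{ij},U_{ij}\}=d_{ij}$, and so $d_{ij}\le d'_{ij}$. Exchanging $i$ and $k$ gives the same conclusions for $jk$. Thus none of the three pairs is settled, and
$$
d_{ik}\ge d'_{ik}>d'_{ij}+d'_{jk}\ge d_{ij}+d_{jk}.\qquad\square
$$

### 3.2 Simultaneous Pivoting

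Let $d$ be admissible for a bracket $(L,U)$, and let $W\subseteq[n]$. To *pivot on $W$*, compute all intervals from the same table $d$ and set
$$
L'_e=\max\Big\{L_e,\ \max_{w\in W}l_w(e)\Big\},\qquad
U'_e=\min\Big\{U_e,\ \min_{w\in W}u_w(e)\Big\}. \tag{4}
$$
Then replace $d$ by its clipping $d'$ with respect to $(L',U')$. Pivoting on the empty set changes nothing.

**Proposition 2.** *The following hold after pivoting on $W$.*

1. *$(L',U')$ is a bracket.*
2. *Settled pairs remain settled, and every pair that meets $W$ is settled.*
3. *If $d'_e\ne d_e$, then $e$ and some $w\in W\setminus e$ form a triangle that is broken under $d$.*

*Proof.* Each $l_w$ is a metric, and a maximum of metrics is a metric. Thus $L'$ is a metric. To verify (2), consider a term that attains the minimum defining $U'_{ij}$. If it is $U_{ij}$, then $U'_{ik}\le U_{ik}\le U'_{ij}+L'_{jk}$. If it is $u_w(ij)$, then
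$$
U'_{ik}\le d_{iw}+d_{kw}\le d_{iw}+d_{jw}+|d_{jw}-d_{kw}|\le U'_{ij}+L'_{jk}.
$$

The second claim holds because $L'\ge L$, $U'\le U$, and $l_w(e)=u_w(e)$ for $w\in e$.

For the third claim, suppose that $d_e\in I_w(e)$ for all $w\in W$. Then $L_e\le L'_e\le d_e$ and $\min\{d_e,U'_e\}=\min\{d_e,U_e\}$. By admissibility,
$$
d_e=\max\{L_e,\min\{d_e,U_e\}\}\le d'_e\le d_e.\qquad\square
$$

### 3.3 Voting

For $\theta\ge0$, let
$$
m_e(\theta)=|\{k\notin e:\ \theta\notin I_k(e)\}|.
$$
This is the number of broken triangles that would contain $e$ if its value were $\theta$. We call $t_e=m_e(d_e)$ the *load* of $e$.

**Proposition 3.** *Let $d$ be admissible for a bracket $(L,U)$, and let $e\in E$.*

1. *Some minimizer of $m_e$ over $[0,\infty)$ is admissible for $e$.*
2. *Suppose that $d_e$ minimizes $m_e$ and $t_e\ge1$. Then there are disjoint sets $A_e,B_e\subseteq[n]\setminus e$, each of size at least $t_e/2$, such that pivoting on any set that meets both of them settles $e$.*

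*Proof.* Write $e=ij$ and $\bar U=\max\{L,U\}$. For $k\notin e$, we have $u_k(e)\ge L_{ik}+L_{jk}\ge L_e$. By (2) and the triangle inequality for $L$,
$$
d_{ik}\le\bar U_{ik}\le\bar U_e+L_{jk}\le\bar U_e+d_{jk}.
$$
The same holds with $i$ and $j$ exchanged, so $l_k(e)\le\bar U_e$. Hence every $I_k(e)$ meets $[L_e,\bar U_e]$. Projecting $\theta$ onto $[L_e,\bar U_e]$ therefore keeps it in every $I_k(e)$ that contained it. This proves the first claim.

For the second claim, let $\theta$ be the $\lceil t_e/2\rceil$-th smallest of the numbers $u_k(e)$, $k\notin e$, counted with multiplicity. Set
$$
A_e=\{k\notin e:u_k(e)\le\theta\},\qquad B_e=\{k\notin e:l_k(e)>\theta\}. \tag{5}
$$
These sets are disjoint, and $|A_e|\ge t_e/2$. By minimality, at least $t_e$ intervals miss $\theta$. At most $\lceil t_e/2\rceil-1$ of them lie to its left, so $|B_e|\ge t_e/2$. If $W$ meets both sets, then (4) gives $U'_e\le\theta<L'_e$. $\square$

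## 4 Vote-and-Pivot

This section states the algorithm, bounds its running time and compares it with sequential pivoting.

### 4.1 Notation

The algorithm starts from an inclusion-maximal packing. Let $S$ be the set of its pairs, which we call *suspicious*. When $S\neq\emptyset$, put
$$
s=|S|\le3\nu(x),\qquad H=9\lceil\log_2s\rceil.
$$
The set $S$ stays fixed. The following quantities depend on the current table:

- $T$ is the number of broken triangles.
- $S_\tau=\{e\in S:t_e\ge\tau\}$ and $N_\tau=|S_\tau|$.
- $c_w$ is the number of pairs outside $S$ that form a broken triangle with $w$, and $c(W)=\sum_{w\in W}c_w$.
- $g_\tau(W)$ is the number of $e\in S_\tau$ for which $W$ meets both sets in (5).

Thus $c(W)$ bounds the damage that pivoting on $W$ does outside $S$, while $g_\tau(W)$ counts suspicious pairs that it settles.

### 4.2 Description of the Algorithm

> **Algorithm 1 (Vote-and-Pivot)**
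>
> **Input:** a table $x$.
>
> 1. Greedily find an inclusion-maximal packing. If it is empty, return $x$. Otherwise set $d=x$, $L=0$ and $U=\infty$.
> 2. Pivot on the set $W_0$ of all objects that lie in no triangle of the packing.
> 3. Repeat the following steps.
>    - **Vote.** While some $e\in S$ has $t_e>\min_\theta m_e(\theta)$, replace $d_e$ by an admissible minimizer of $m_e$.
>    - **Stop.** If $T=0$, return $d$.
>    - **Choose a scale.** Take $\tau\in\{1,\dots,n-2\}$ that maximizes $\tau N_\tau\big(1+\frac{s\tau}{HT}\big)$.
>    - **Pivot.** Find a set $W$ with $\tau N_\tau\,c(W)<11\,T\,g_\tau(W)$, and pivot on it.

A *round* is an iteration of Step 3 that reaches the pivot. Lemma 2 shows how to find the set $W$.

The factor $1+s\tau/(HT)$ reflects two kinds of progress from settling a pair of $S_\tau$. There is one fewer unsettled suspicious pair, and at least a $\tau/T$ fraction of the broken triangles disappears.

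### 4.3 On the Computational Complexity

A minimizer of $m_e$ can be found among the left endpoints $l_k(e)$ by sorting, and then projected as in Proposition 3. Each vote lowers $T$, and no step raises it. There are thus fewer than $n^3$ votes in total, each found in $O(n^3\log n)$ operations.

Section 5 shows that there are at most $s\le n^2$ rounds, and that $W$ can be found in $O(n^4)$ operations per round. A direct implementation therefore uses $O(n^6\log n)$ arithmetic operations.

If $x$ is integral, then all values of $d$ and $L$ remain integers in $[0,\max_e x_e]$, and the finite values of $U$ are at most twice as large. Hence the bit complexity is polynomial for rational inputs.

### 4.4 Post-processing: Strictly Positive Distances

Let $\mu$ be the smallest positive entry of $x$, or $1$ if there is none. Replacing each output value $d_e$ by $\max\{d_e,\mu\}$ gives a metric with positive distances. It still agrees with $x$ wherever $d_e=x_e>0$. Every metric with positive distances must change all zero entries of $x$, so the ratio for this version of the problem is larger by at most $1$.

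### 4.5 Comparison with Sequential Pivoting

The algorithm of [6] uses one pivot at a time. The proof of Proposition 3 shows that the interval proposed by a single pivot always meets the current admissible range. Sequential pivots therefore produce nested ranges, whose bounds never cross. In (4), the pivots do not correct one another before they are applied. Two pivots can then settle a pair, however many broken triangles contain it.

## 5 Theory for Adversarial Corruption

Section 5.1 records the invariants of the algorithm, and Section 5.2 states and proves the main theorem. Sections 5.3 and 5.4 treat noise and asymmetry.

### 5.1 Preliminaries

**Lemma 1.** *Throughout Algorithm 1, $(L,U)$ is a bracket, $d$ is admissible, every broken triangle contains a pair of $S$, and $T$ never increases. Step 2 changes no pair outside $S$ and leaves $T\le s^3/6$.*

*Proof.* The initial table is admissible for the bracket $(0,\infty)$. By maximality of the packing, each of its broken triangles contains a pair of $S$. A vote preserves admissibility, lowers $T$, and affects only triangles that contain a pair of $S$. By Propositions 1 and 2, pivoting yields a bracket and an admissible table, and it breaks no new triangle. This proves the first sentence.

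No pair of $S$ meets $W_0$. A triangle formed by a pair $e\notin S$ and an object $w\in W_0$ therefore contains no pair of $S$, and is not broken. By Proposition 2, Step 2 leaves $d_e$ unchanged.

Step 2 also settles every pair that meets $W_0$. By Proposition 1, the remaining broken triangles use only objects of the packing, and there are at most $s$ of these. $\square$

Each broken triangle has at least one pair in $S$ and at most two outside $S$. Consequently,
$$
\sum_{e\in S}t_e\ge T,\qquad \sum_{w\in[n]}c_w\le2T. \tag{6}
$$

### 5.2 Deterministic Approximation Guarantee

Define $\Psi(0)=0$ and, for integers $s\ge3$,
$$
\Psi(s)=s\Big(1+44\ln\big(1+18\lceil\log_2s\rceil\big)\Big).
$$
This function is increasing, and $\Psi(s)=O(s\log\log s)$.

**Theorem 1.** *For every table $x$, Algorithm 1 runs in deterministic polynomial time and returns a metric $d$ with*
$$
\|d-x\|_0\le\Psi(3\nu(x))\le\Psi(3\,\mathrm{OPT}(x)).
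$$
*In particular, its approximation ratio is $O(\log\log n)$.*

**Corollary 1.** *Every table with $\mathrm{OPT}(x)=k\ge3$ contains $\Omega(k/\log\log k)$ broken triangles of which no two share a pair.*

The corollary follows from $k\le\Psi(3\nu(x))$ and (1). The proof of the theorem uses two lemmas about a single round. The first supplies the pivots.

**Lemma 2.** *Suppose that voting has ended and that $N_\tau\ge1$ for an integer $\tau\ge1$. Then a set $W$ with*
$$
\tau N_\tau\,c(W)<11\,T\,g_\tau(W) \tag{7}
$$
*can be found deterministically in $O(n^4)$ arithmetic operations.*

*Proof.* Include each object in $W$ independently with probability $p=\min\{1,2/\tau\}$. By (6),
$$
\mathbb E\,c(W)\le 4T/\tau.
$$
Fix $e\in S_\tau$. Since voting has ended, Proposition 3 shows that $A_e$ and $B_e$ are disjoint and have size at least $\tau/2$. The set $W$ misses each of them with probability at most $\exp(-1)$, and these two events are independent. Hence
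$$
\mathbb E\,g_\tau(W)\ge(1-\exp(-1))^2N_\tau>0.39\,N_\tau.
$$
Since $T\ge1$, it follows that
$$
\mathbb E\big[11\,T\,g_\tau(W)-\tau N_\tau\,c(W)\big]>(4.29-4)\,T N_\tau>0.
$$

Now decide the membership of the objects one at a time, never lowering the conditional expectation of this expression. Given some decisions, the probability of missing $A_e$ is zero if an element of $A_e$ has been included. Otherwise it is $(1-p)^a$, where $a$ is the number of undecided elements of $A_e$ and $0^0=1$. The same holds for $B_e$, and the two events remain independent. Each conditional expectation is thus computable in $O(n^3)$ operations on rationals of polynomial length. The final set satisfies (7). $\square$

The second lemma shows that a good scale exists. It is the only source of the doubly logarithmic factor.

**Lemma 3.** *Let $\kappa=\ln(1+2H)$. In every round, the chosen scale satisfies*
$$
\tau N_\tau\Big(1+\frac{s\tau}{HT}\Big)\ge\frac{T}{2\kappa}. \tag{8}
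$$
*In particular, $N_\tau\ge1$.*

*Proof.* Let $M$ be the left side of (8), and let $a=s/(HT)$. For real $\theta>0$, let $N(\theta)$ be the number of $e\in S$ with $t_e\ge\theta$. Loads are integers and are at most $n-2$. Hence $N(\theta)=N_{\lceil\theta\rceil}$, and the choice of $\tau$ implies
$$
N(\theta)\le\min\Big\{s,\ \frac{M}{\theta(1+a\theta)}\Big\}\quad\text{for all }\theta>0.
$$
Put $\theta_0=T/(2s)$, so that $1/(a\theta_0)=2H$. By (6),
$$
\begin{aligned}
T\le\sum_{e\in S}t_e=\int_0^\infty N(\theta)\,d\theta
&\le s\theta_0+M\int_{\theta_0}^\infty\frac{d\theta}{\theta(1+a\theta)}\\
&=\frac T2+M\ln\Big(1+\frac1{a\theta_0}\Big)=\frac T2+M\kappa.
\end{aligned}
$$
Rearranging gives (8). $\square$

*Proof of Theorem 1.* The claim is immediate if the packing is empty, so assume that $s\ge3$. Lemmas 2 and 3 show that every round can be carried out. In round $r$, let $T_r$, $\tau_r$, $c_r$ and $g_r$ denote the values of $T$, $\tau$, $c(W)$ and $g_\tau(W)$ just before pivoting.

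We first bound the number of rounds. By (7), $g_r\ge1$. The pairs counted by $g_r$ have positive load, so they were unsettled by Proposition 1. They become settled by Proposition 3 and remain settled by Proposition 2. Therefore
$$
\sum_r g_r\le s. \tag{9}
$$
The algorithm thus stops after $R\le s$ rounds, and the stopping rule ensures that its output is a metric. The running time is as stated in Section 4.3. If $R=0$, only pairs of $S$ have changed and we are done. Otherwise set $T_{R+1}=0$.

We next track the broken triangles. Each pair counted by $g_r$ lies in at least $\tau_r$ broken triangles before the pivot and in none after it. A triangle contains three pairs, pivoting breaks no new triangle, and voting does not raise $T$. Hence
$$
T_r-T_{r+1}\ge\frac{\tau_rg_r}{3}.
$$
Using $T_1\le s^3/6$ from Lemma 1, we obtain
$$
\sum_{r=1}^R\frac{\tau_rg_r}{T_r}
\le3\sum_{r=1}^R\frac{T_r-T_{r+1}}{T_r}
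\le3\sum_{j=1}^{T_1}\frac1j
\le3(1+\ln T_1)\le9\ln s\le H. \tag{10}
$$

Finally, we count the changed pairs. Votes and Step 2 change no pair outside $S$. By Proposition 2, round $r$ changes at most $c_r$ such pairs. Combining (7) and (8) gives
$$
c_r\le22\kappa\,g_r\Big(1+\frac{s\tau_r}{HT_r}\Big).
$$
Summing over the rounds and applying (9) and (10) yields
$$
\sum_{r=1}^R c_r\le22\kappa\Big(s+\frac sH\cdot H\Big)=44\kappa s.
$$
Adding the $s$ suspicious pairs, we conclude that
$$
\|d-x\|_0\le s(1+44\kappa)=\Psi(s).
$$
The theorem follows from $s\le3\nu(x)\le3\,\mathrm{OPT}(x)\le3\binom n2$. $\square$

### 5.3 Stability to Bounded Noise

If all entries are slightly perturbed, then $\mathrm{OPT}(x)$ may be large even when gross errors are rare. A uniform shift of the table removes the effect of the small perturbations.

**Theorem 2.** *Let $d^*$ be a metric, and let $x$ be a table with $|x_e-d^*_e|\le\delta$ outside an unknown set $F$ of $k$ pairs. On the input $(x_e+3\delta)_{e\in E}$, Algorithm 1 returns a metric $d$ such that*
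$$
|d_e-d^*_e|\le4\delta
$$
*for all but at most $k+\Psi(3k)$ pairs.*

*Proof.* Let $y_e=x_e+3\delta$. If a triangle $abc$ contains no pair of $F$, then for every ordering of its vertices,
$$
y_{ac}\le d^*_{ac}+4\delta\le d^*_{ab}+d^*_{bc}+4\delta\le x_{ab}+x_{bc}+6\delta=y_{ab}+y_{bc}.
$$
Every triangle broken under $y$ thus contains a pair of $F$, so $\nu(y)\le k$. By Theorem 1, the output equals $y$ outside at most $\Psi(3k)$ pairs. Moreover, $|y_e-d^*_e|\le4\delta$ for $e\notin F$. $\square$

### 5.4 Extension to Asymmetric Dissimilarities

Travel times and costs of reaching a goal satisfy the triangle inequality without being symmetric. In this setting a table is indexed by ordered pairs. A triangle is an ordered triple $(i,j,k)$ of distinct objects. It consists of the pairs $(i,j)$, $(j,k)$ and $(i,k)$, and it is broken if $d_{ik}>d_{ij}+d_{jk}$. A nonnegative table with no broken triangle is a *quasimetric*. We define $\mathrm{OPT}$ and $\nu$ accordingly, and (1) still holds.

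**Theorem 3.** *There is a deterministic polynomial-time algorithm that, given an asymmetric table $x$, returns a quasimetric $d$ with $\|d-x\|_0\le2\Psi(3\nu(x))$. Its approximation ratio is therefore $O(\log\log n)$.*

The proof is in Appendix A.

## 6 Conclusion

We showed that an arbitrarily corrupted table of distances can be repaired within a factor $O(\log\log n)$ of the optimum. The improvement comes from letting pivots contradict each other, so that a suspicious pair can be settled in one round.

The main remaining question is whether a constant ratio is possible. Our analysis loses more than a constant only in Lemma 3, when the total load is spread evenly over many scales. We do not know whether this can persist through a whole run, or whether $\mathrm{OPT}(x)/\nu(x)$ is bounded.

The improvement is asymptotic. We have not optimized the constants, and our running time is much larger than the $O(n^3)$ time of [6]. It would be useful to obtain the same ratio in nearly cubic time.

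## Appendix A: Proof of Theorem 3

We give the changes to the definitions and check each step in which symmetry was used.

**Brackets.** A bracket now consists of a quasimetric $L$ and a vector $U$ such that, for distinct $i,j,k$,
$$
U_{ik}\le U_{ij}+L_{jk}\quad\text{and}\quad U_{ik}\le L_{ij}+U_{jk}. \tag{11}
$$
The proof of Proposition 1 applies, with the first inequality used for $(i,j)$ and the second for $(j,k)$.

**Pivoting.** Define
$$
l_w(i,j)=\max\{0,\ d_{iw}-d_{jw},\ d_{wj}-d_{wi}\},\qquad u_w(i,j)=d_{iw}+d_{wj}.
$$
We have $l_w\le u_w$, and both equal $d_{ij}$ when $w\in\{i,j\}$. Each of the three functions in the maximum satisfies the triangle inequality with equality, so $l_w$ is a quasimetric. Moreover,
$$
u_w(i,k)=u_w(i,j)+(d_{wk}-d_{wj})=(d_{iw}-d_{jw})+u_w(j,k).
$$
Hence the update (4) preserves (11). For $w\notin\{i,j\}$, the value $d_{ij}$ lies in $[l_w(i,j),u_w(i,j)]$ exactly when no broken triangle contains the pair $(i,j)$ and the object $w$. The rest of the proof of Proposition 2 is unchanged.

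**Voting.** Each $k\notin\{i,j\}$ imposes three constraints on the value $\theta$ of $e=(i,j)$:
$$
\theta\le d_{ik}+d_{kj},\qquad \theta\ge d_{ik}-d_{jk},\qquad \theta\ge d_{kj}-d_{ki}.
$$
Let $m_e(\theta)$ count the violated constraints over all $k$. For admissible $d$, the triangle inequality for $L$ and (11) give
$$
d_{ik}+d_{kj}\ge L_e,\qquad d_{ik}\le\bar U_e+d_{jk},\qquad d_{kj}\le d_{ki}+\bar U_e.
$$
Each constraint can thus be met in $[L_e,\bar U_e]$, so projecting onto this interval does not raise $m_e$. A minimizer can be found among $0$ and the positive lower endpoints.

Suppose that $d_e$ is a minimizer. A large $\theta$ violates only $n-2$ constraints, so $t_e\le n-2$ and the sets (5) are well defined. As before, $|A_e|\ge t_e/2$, and at least $t_e/2$ lower constraints are violated at the threshold in (5). Each object supplies at most two of them, so $|B_e|\ge t_e/4$.

**Accounting.** Lemma 1 and (6) hold as before, except that Step 2 leaves at most $s^3$ broken triangles. In Lemma 2, take $p=\min\{1,4/\tau\}$. This doubles the bound on $\mathbb E\,c(W)$, so (7) holds with $22$ in place of $11$, and the algorithm uses this constant. Lemma 3 and (9) are unchanged. The bound $H$ in (10) remains valid, since $3(1+3\ln s)\le9\log_2s$ for $s\ge3$. The total number of changed pairs is therefore at most
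$$
s(1+88\kappa)\le2\Psi(s)\le2\Psi(3\nu(x)).\qquad\square
$$
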